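# Identification of Permanent and Transitory Heterogeneity in Markov Decision Processes without Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether aggregate choice data can distinguish permanent differences across agents from transitory shocks in Markov decision processes (MDPs). It shows that an undiscounted MDP with arbitrary i.i.d. shocks, once smoothed by independent state effects, is exactly a signed mixture of static choices among deterministic policies. This yields a closed form for the Fourier transform of state-action frequencies as functions of payoffs, from which two conclusions are drawn. First, if permanent heterogeneity is unrestricted, any two shock distributions can generate the same data. Second, under a rank condition, cross-sections from markets with different payoffs nonparametrically identify both the distribution of shocks and the distribution of permanent types. With enough states, one over-identifying linear restriction on types is generically necessary and sufficient. The results cover engine replacement and switching cost models, and extend to discounted models observed through cohorts.

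## Introduction

Empirical models of dynamic choice usually contain two kinds of unobservables: permanent types, distributed in the population according to some $G$, and transitory shocks, drawn every period from some $F$. Much depends on the split between the two. It determines how persistent individual behavior is, how much agents value keeping their options open, and how much of the observed inertia is structural. Existing identification results for $G$ rely on following the same agents over time or on knowing $F$, while those for $F$ typically rule out permanent types.¹

Rosaia [2021] showed that undiscounted MDPs are well suited to aggregate data. Agents in effect choose long-run state-action frequencies, and these aggregate linearly across types. Taking $F$ and the distribution of types around their mean as known, he characterized what a cross-section reveals about mean payoffs. This paper asks whether cross-sections can reveal $F$ and $G$ themselves. In a static model they cannot, since choices depend only on the sum of type and shock. The main result is that in a dynamic model they can, with no parametric assumption on either distribution and without observing any agent twice. To my knowledge this is the first such result. It is obtained in three steps.

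First, the paper solves the model. The starting point is an exchange principle: when types are independent across states, the distribution of the value function depends on shocks and types only through the distribution of a static inclusive value. Shocks can therefore be traded for permanent types, provided that types may carry negative weights. It follows that the Fourier transform of the aggregate state-action frequency is an explicit product. One factor depends only on the transition probabilities, one is the characteristic function of $G$, and each state contributes one factor that depends only on $F$.²

Second, the paper shows that some restriction on types is needed. For any two shock distributions, there are two distributions of types that make them indistinguishable under all payoffs and all transition probabilities. For instance, a population of dynamic logit agents can be matched exactly by a population that receives no shocks at all.

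Third, the paper shows that very little needs to be restricted. It is enough that all agents agree on the difference in long-run average payoffs between certain pairs of policies, and generically one pair suffices. For almost all transition probabilities on four or more states, identification also holds whenever there are fewer random coefficients than states. The reason is that $F$ enters the product formula once for every state, so that states play the role of repeated measurements.³

The price of dispensing with panel data is rich variation in payoffs. The analyst must observe markets in which the payoff of every action but one is shifted freely in each state, independently of agents' types. This is the dynamic counterpart of the large-support conditions used in static choice [Lewbel, 2000]. Under analyticity and bounded types, variation in an arbitrarily small open set is enough.

Section 1 sets up the model. Section 2 derives its static representation and the closed form. Section 3 characterizes observational equivalence, and Section 4 contains the main identification theorem. Section 5 discusses extensions. Proofs are collected in the Appendix.

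> ¹ The question goes back to Heckman [1981]. Kasahara and Shimotsu [2009] and Hu and Shum [2012] use short panels to identify finitely many types and a scalar latent state, respectively. Aguirregabiria et al. [2021] eliminate types through sufficient statistics under logit shocks. The closest paper is Bunting [2023], who proves an injectivity theorem under logit shocks and identifies multivariate continuous types from four periods. He needs much less variation in covariates than I do, so the results are not nested. Fox et al. [2012] treat the static mixed logit. Norets and Tang [2014] and Buchholz et al. [2021] leave $F$ unknown in binary choice without permanent types.
>
> ² The logit case has precursors in other fields. Comets observed that last passage percolation with Gumbel weights has the same law as the free energy of a log-gamma polymer [Corwin, 2023]. This corresponds to the two endpoints of the example in Section 2.1, for deterministic transitions on an acyclic lattice. Mellin transforms of solutions to systems of algebraic equations are computed by Antipova and Zykova [2013], following Mellin, and the logit Bellman equation with deterministic transitions is such a system. A cofactor like the one in Theorem 2 appears in Whittle's [1955] formula for transition counts. Signed weights on preferences appear in static choice in Dogan and Yildiz [2023].
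>
> ³ The use of repeated measurements is due to Kotlarski [1967]. The differencing argument used here is in the tradition of Ghurye and Olkin [1962]; see Bonhomme and Robin [2010] for an econometric treatment, and Evdokimov and White [2012] for analytic continuation in this setting. Arguments of this kind generally leave a polynomial term in the log characteristic function undetermined. Here that term is shown to vanish.

## 1 Mixed Markov Decision Processes

### 1.1 Environment

The setting is that of Rosaia [2021, Section 6.1], with both distributions unknown. The sets of states $X$ and actions $A$ are finite, and $|A|\ge2$. After action $a$ in state $x$, the next state is drawn from a known distribution $T(a,x)=T(\cdot|a,x)$. The per-period payoff is
$$u(a,x)+\eta(a,x)+\epsilon(a).$$

The vector $u\in\mathbb R^{A\times X}$ is an observed characteristic of the market, such as a schedule of subsidies, and fixes the unit of utility. The type $\eta\in\mathbb R^{A\times X}$ is constant over time and known only to the agent. Its distribution $G$ is an arbitrary probability measure. In particular, $\eta$ includes any unknown payoff common to all agents. The following assumptions are maintained throughout.

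**Assumption 1.** *(Conditional Independence) In each period the shock $\epsilon\in\mathbb R^A$ is drawn from $F$, independently of the agent's type, current state and history. It is integrable and $\mathrm E_F\,\epsilon=0$.*

**Assumption 2.** *(Accessibility) No non-empty proper subset of $X$ is closed under the transitions of all actions.*

The zero mean is a normalization, since a mean can be absorbed in $\eta$. Shocks may be correlated across actions, discrete or bounded. They may also be absent, a case written $F=0$.

#### 1.1.1 Examples

In the *engine replacement model* of Rust [1987], $X=\{x_1,\dots,x_N\}$ and $A=\{r,nr\}$. I use the version in which replacing leads to $x_1$, while not replacing leads from $x_m$ to $x_{\min(m+j,N)}$ with probability $p_j>0$, for $j=0,1,2$.

In the *switching cost model*, $X=A$ and the state is the previous choice, so that $T(a|a,x)=1$.

#### 1.1.2 Notation and terminology

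*Vectors and measures.* For $\xi\in\mathbb C^{A\times X}$, $\xi_x\in\mathbb C^A$ collects the coordinates in state $x$. For $V\in\mathbb R^X$, $T_xV=(T(a,x)\cdot V)_{a\in A}$. The vector of ones is $\mathbf 1$, coordinate vectors are $e_a$ and $e_{a,x}$, and $x_0$ is a fixed reference state. For a finite signed measure $\alpha$ on $\mathbb R^A$, $\alpha^X$ is the product measure on $\mathbb R^{A\times X}$ with one factor per state.

*Frequencies and contrasts.* A vector $\xi$ is *balanced* if
$$\sum_a\xi(a,y)=\sum_{a,x}\xi(a,x)T(y|a,x)\quad\text{for all }y.$$
The balanced probability vectors form the set $M$ of stationary state-action frequencies. By Accessibility, $M$ has an element of full support. A *contrast* is a real balanced vector whose coordinates sum to zero, or equivalently a multiple of the difference of two elements of $M$. Contrasts form a linear space $L$.

*Null payoffs.* The orthogonal complement of $L$ is the space $\mathcal N$ of *null payoffs*
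$$n(a,x)=V(x)-T(a,x)\cdot V+k,\qquad V\in\mathbb R^X,\ k\in\mathbb R. \tag{1}$$
The pair $(V,k)$ is unique once $V(x_0)=0$, so $\dim L=(|A|-1)|X|$. Let $Q=\mathbb R^{A\times X}/\mathcal N$, whose dual space is $L$.

### 1.2 Optimality

The static inclusive value is $w_F(z)=\mathrm E_F\max_a[z_a+\epsilon(a)]$. It is convex and non-decreasing, and
$$w_F(z+c\mathbf 1)=w_F(z)+c,\qquad \max_az_a\le w_F(z)\le\max_az_a+w_F(0). \tag{2}$$

With payoffs $u$ and discount factor $\beta\in(0,1)$, the value function $V_F^\beta(u)$ solves $V(x)=w_F(u_x+\beta T_xV)$. The optimal long-run average payoff $W_F(u)$ is the unique $k$ for which
$$V(x)+k=w_F(u_x+T_xV)\quad\text{for all }x \tag{3}$$
has a solution. The optimal long-run state-action frequency is $\mu_F(u)=\nabla W_F(u)$ for almost every $u$, however ties are broken. It is unchanged by adding a null payoff, so it is a bounded function on $Q$.

Rosaia [2021] proves these facts for absolutely continuous shocks with full support. Appendix A covers general $F$.

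### 1.3 Observations

A *structure* is a pair $(F,G)$. Agents maximize their long-run average payoff, and in a market with characteristic $u$ the analyst observes the steady-state cross-section
$$\mu(u;F,G)=\int\mu_F(u+\eta)\,\mathrm dG(\eta).$$
The same notation is used when $G$ is a finite signed measure. Two structures are *observationally equivalent* if their cross-sections agree for almost every $u$. Only variation in $u$ modulo $\mathcal N$ is needed.

Behavior depends on $F$ only through $w_F$, or equivalently through the joint law of the differences $\epsilon(a)-\epsilon(b)$. It depends on $G$ only through its image in $Q$, or equivalently through the joint law of the differences in average payoffs between policies. Accordingly, write $F\simeq\tilde F$ if $w_F=w_{\tilde F}$, and $G\simeq\tilde G$ if the images in $Q$ coincide. Identification always means identification up to $\simeq$.

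## 2 Static representation

### 2.1 Exchanging shocks and types

The following result is the basis for the rest of the paper.

**Proposition 1.** *Let $\alpha,\tilde\alpha$ be finite signed measures on $\mathbb R^A$ such that*
$$\alpha\{\eta:\ w_F(z+\eta)\le0\}=\tilde\alpha\{\eta:\ w_{\tilde F}(z+\eta)\le0\}\quad\text{for all }z\in\mathbb R^A. \tag{4}$$
*Then, for every $T$, $u$ and $\beta$, the distribution of $V_F^\beta(u+\eta)$ under $\alpha^X$ equals that of $V_{\tilde F}^\beta(u+\eta)$ under $\tilde\alpha^X$. The same holds for $W_F$ and $W_{\tilde F}$, and $\mu(u;F,\alpha^X)=\mu(u;\tilde F,\tilde\alpha^X)$ for almost every $u$.*

In words, a static condition that does not involve $T$ is enough to equate two dynamic models. This is not immediate, because an agent returns to each state with the same type, so her continuation value is correlated with her current payoff. The proof gets around this by solving the Bellman equations of all other states as functions of the value of one state.

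**Example.** For $\lambda\in(0,1]$, let $F_\lambda$ be the centered logit distribution with scale $\lambda$, so that $w_{F_\lambda}(z)=\lambda\log\sum_ae^{z_a/\lambda}$. Let $G_\lambda$ be the law of
$$\eta(a,x)=\lambda\,[\,g(x)+\log S(a,x)\,].$$
Here all variables are independent, $g(x)$ is standard Gumbel, and $S(a,x)$ is positive stable with $\mathrm E\,e^{-tS}=e^{-t^\lambda}$, as in Cardell [1997]. Then
$$\Pr[w_{F_\lambda}(z+\eta_x)\le0]=\mathrm E\exp\Big(-\sum_aS(a,x)e^{z_a/\lambda}\Big)=\exp\Big(-\sum_ae^{z_a}\Big).$$
The same expression results from $F_0=0$ with i.i.d. standard Gumbel $\eta(a,x)$, whose law I call $G_0$. Hence all the structures $(F_\lambda,G_\lambda)$, $0\le\lambda\le1$, are observationally equivalent. They range from a dynamic logit with random state effects to a population following deterministic policies.

### 2.2 Shocks as signed types

A general $F$ can be removed in the same way if weights may be negative. Let $\zeta$ have the Gamma distribution with shape $|A|+1$ and scale one, chosen only because it is sufficiently smooth and its Laplace transform has no zeros. Let $\rho$ be its distribution function, and let $P$ be the law of $\zeta\mathbf 1$ on $\mathbb R^A$. Thus $P^X$ describes independent state effects.

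**Theorem 1.** *For every $F$ there is a finite signed measure $H_F$ on $[0,\infty)^A$ such that*
$$H_F\{\eta\le y\}=\rho(-w_F(-y))\quad\text{for all }y\in\mathbb R^A. \tag{5}$$
*It has total mass one, and each of its one-dimensional marginals is the law of $\zeta$. For every $T$ and almost every $u$,*
$$\int\mu_F(u+\eta)\,\mathrm dP^X(\eta)=\int\arg\max_{\mu\in M}\ \mu\cdot(u+\eta)\ \mathrm dH_F^X(\eta).$$

Rosaia [2021] views an undiscounted MDP as a static choice over $M$ perturbed by a generalized entropy. Theorem 1 turns it into a linear random utility model over $M$, with signed weights that are the same for all transition probabilities.

### 2.3 Closed form

Two more objects are needed. The first summarizes the shocks. For $s\in\mathbb C^A$ with $\operatorname{Re}s_a>0$ for all $a$, let
$$\Phi_F(s)=\prod_as_a\int_{\{w_F(z)\le0\}}e^{s\cdot z}\,\mathrm dz .$$

**Lemma 1.** *$\Phi_F$ is holomorphic, extends continuously to $\{\operatorname{Re}s\ge0\}$, and determines $w_F$. It equals one on each coordinate axis. For real $s>0$,*
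$$e^{-w_F(0)\sum_as_a}\le\Phi_F(s)\le1 .$$

The second object summarizes the transitions. Let $\Lambda(\xi)$ be the $|X|\times|X|$ matrix with entries
$$\Lambda(\xi)_{xy}=\sum_a\xi(a,x)\,[\,1\{x=y\}-T(y|a,x)\,],$$
and let $\tau(\xi)$ be its determinant after deleting row and column $x_0$. This is a homogeneous polynomial of degree $|X|-1$. On balanced vectors it does not depend on $x_0$.

Normalize Lebesgue measure on $Q$ so that its product with $\mathrm dV\,\mathrm dk$, in the coordinates (1) with $V(x_0)=0$, is Lebesgue measure on $\mathbb R^{A\times X}$. The Fourier transform $\hat m(\xi)=\int_Qe^{i\xi\cdot u}m(u)\,\mathrm du$ of a bounded function is a tempered distribution on $L$. Let $L_*$ be the set of contrasts with no zero coordinate. It is open and dense in $L$ (Appendix A).

**Theorem 2.** *For every $T$, $F$ and $G$, the Fourier transform of $\mu(\cdot;F,G)$ is given on $L_*$ by*
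$$\hat\mu(\xi;F,G)=\frac{\tau(i\xi)\,\Psi_{F,G}(\xi)}{\prod_{a,x}i\xi(a,x)}\ i\xi,
\qquad\text{where}\quad
\Psi_{F,G}(\xi)=\prod_x\Phi_F(i\xi_x)\int e^{-i\xi\cdot\eta}\,\mathrm dG(\eta).$$

No fixed point appears in this formula. In the frequency domain, the Bellman equation separates across states.

**Example.** For the standard logit, Dirichlet's integral gives
$$\Phi_F(s)=\frac{\prod_a\Gamma(1+s_a)}{\Gamma(1+\sum_as_a)} .$$
Hence, with $s=i\xi$, the dynamic logit without types satisfies
$$\hat\mu_F(\xi)=\tau(s)\,\frac{\prod_{a,x}\Gamma(s(a,x))}{\prod_x\Gamma\big(1+\sum_as(a,x)\big)}\ s .$$

## 3 Empirical content of mixed MDPs

Theorem 2 is informative as long as $\tau$ is not identically zero on $L$.

**Proposition 2.** *If $\Psi_{F,G}=\Psi_{\tilde F,\tilde G}$ on $L$, then the two structures are observationally equivalent. The converse holds if $\tau$ is not identically zero on $L$.*

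When there is a single state, $\Psi_{F,G}$ is the characteristic function of $-(\eta+\epsilon)$, and only the sum is identified. With several states, the sums $\sum_a\xi(a,x)$ need not vanish, because policies differ in how often they visit each state. The function $\Phi_F$ is then evaluated off the hyperplane $\sum_as_a=0$, where it reflects the option value of future shocks.

**Definition 1.** $T$ is *regular* if i) $\tau$ is not identically zero on $L$, and ii) no null payoff is non-zero in exactly one state.

Condition i) holds whenever some action leaves some state unchanged. Indeed, suppose that $T(x|a,x)=1$ and let $\mu\in M$ have full support. Then $\xi=\mu-e_{a,x}$ is a contrast and $\Lambda(\xi)=\Lambda(\mu)$, so $\tau(\xi)=\tau(\mu)>0$ by Appendix A.

**Corollary 1.** *Suppose that $F$ is known. If $T$ is regular, then $G$ is identified. If condition i) fails, then $G$ is not identified. Under logit shocks, condition i) is necessary and sufficient.*

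In the logit case, the characteristic function of $G$ is recovered by dividing $\hat\mu(\cdot;F,G)$ by the expression in the last example. No dynamic program has to be solved.

### 3.1 Unrestricted types

When $F$ is unknown, the example of Section 2.1 shows that identification fails. That example is not special to the logit.

**Theorem 3.** *For any $F$ and $\tilde F$, there are probability measures $G$ and $\tilde G$ such that $(F,G)$ and $(\tilde F,\tilde G)$ are observationally equivalent for every $T$.*

Thus, without restrictions on types, no two shock distributions are guaranteed to be distinguishable, even if transitions also vary across markets.

## 4 Identifying restrictions

This section considers random coefficient restrictions
$$\eta=\bar\eta+C\theta. \tag{6}$$
Here $C$ is a known matrix with $|C|$ columns in $\mathbb R^{A\times X}$. The common vector $\bar\eta$ and the distribution of $\theta\in\mathbb R^{|C|}$ are unknown and unrestricted. Say that $C$ *identifies* $(F,G)$ if any two observationally equivalent structures satisfying (6), possibly with different $\bar\eta$, have $F\simeq\tilde F$ and $G\simeq\tilde G$.

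The content of (6) is summarized by the space of *homogeneous contrasts*
$$L_C=\{\nu\in L:\ C'\nu=0\}.$$
These are the comparisons between policies on which all types agree. If $L_C=\{0\}$, then $\operatorname{Span}C+\mathcal N$ is the whole payoff space. In that case (6) is only a normalization, and identification fails by Theorem 3.

**Definition 2.** A state $x$ is *separated* if every null payoff that is non-zero in $x$ is also non-zero in at least two other states. Let
$$E_C=\operatorname{Span}\{\nu_x:\ \nu\in L_C,\ x\text{ separated}\}\subseteq\mathbb R^A.$$

The space $E_C$ can be computed from $T$ and $C$ by linear algebra. The following is the main result of the paper.

**Theorem 4.** *If $T$ is regular and $\dim E_C\ge|A|-1$, then $C$ identifies $(F,G)$.*

The theorem requires nothing of $F$ beyond Assumption 1 and nothing of $G$ beyond (6). In particular, characteristic functions may have zeros.

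The idea is as follows. Differentiating $\log\Psi_{F,G}$ along a homogeneous contrast removes $G$, up to a constant. Differentiating along contrasts that vanish in one state at a time then removes every state but one. This determines $\log\Phi_F$ up to a polynomial. In an ordinary deconvolution problem the polynomial would remain, for instance as an unidentified Gaussian component. Here the bounds in Lemma 1 force it to be linear, and the zero mean forces it to vanish.

The rank condition can often be checked by counting.

**Corollary 2.** *Suppose that $T$ is regular and all states are separated. Then:*

*i) every $C$ with $|C|<|X|$ identifies $(F,G)$;*

*ii) if $|A|=2$, then $C$ identifies $(F,G)$ if and only if $L_C\ne\{0\}$;*

*iii) even if $C$ is unknown, $(F,G)$ is identified among all structures whose types lie in some affine space of dimension less than $|X|/2$.*

Part iii) covers arbitrary mixtures of up to $|X|/2$ types. The next result shows that the hypotheses on $T$ are generic, and that the restriction needed is generically the weakest possible.

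**Proposition 3.** *Let $|X|\ge\max(4,|A|-1)$. For almost every $T$, $T$ is regular, all states are separated, and:*

*i) almost every $C$ with $|C|<(|A|-1)|X|$ identifies $(F,G)$;*

*ii) almost no $C$ with $|C|\ge(|A|-1)|X|$ does.*

The threshold $(|A|-1)|X|$ is the number of parameters at which payoffs are just-identified in Rosaia [2021, Proposition 8]. Removing one random coefficient from that specification identifies both distributions.

Under the conditions of Theorem 4, cross-sections also determine what a panel would show. If $F$ is absolutely continuous with full support, the steady-state law of an agent's history depends only on $w_F$ and on $u+\eta$ modulo $\mathcal N$. The distribution of individual histories in every market is therefore identified.

### 4.1 Examples

#### 4.1.1 Engine replacement

**Proposition 4.** *In the engine replacement model with $N\ge5$, every $C$ with $|C|\le N-2$ identifies $(F,G)$.*

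With ninety mileage states, replacement and operating costs may depend on up to eighty-eight arbitrarily dependent random coefficients.

#### 4.1.2 Switching costs

Consider the switching cost model with $|A|\ge3$, and let
$$\eta(a,x)=b(a)-c(a,x),\qquad c(a,x)=c(x,a),\quad c(x,x)=0,$$
where the tastes $b$ and the switching costs $c$ have an arbitrary joint distribution.

A null payoff has the form $V(x)-V(a)+k$. If it vanishes in one state, then $V$ is constant and $k=0$. Hence all states are separated. Repeating the previous choice leaves the state unchanged, so $T$ is regular.

For distinct $x,y,z$, let $\nu$ equal $1$ on the moves $x\to y\to z\to x$, equal $-1$ on the three reverse moves, and vanish elsewhere. All types value this round trip equally in both directions, so $\nu\in L_C$. The vectors $\nu_x=e_y-e_z$ span a space of dimension $|A|-1$, and Theorem 4 applies.

Finally, the class of $\eta$ in $Q$ determines $c$ and the differences of $b$, through the average payoffs of cycles of length one and two. Cross-sections therefore identify the distribution of shocks together with the joint distribution of relative tastes and switching costs.

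#### 4.1.3 Sharpness of the rank condition

In the switching cost model with $|A|\ge4$, let types differ arbitrarily in the payoffs of two actions $a_1,a_2$, and in no others. Every vector in $E_C$ vanishes on these two actions. The contrasts $e_{x,x}-e_{y,y}$ with $x,y\notin\{a_1,a_2\}$ are homogeneous, so $\dim E_C=|A|-2$.

Now take nested logit shocks with
$$w(z)=\log\Big[\sum_{a\ne a_1,a_2}e^{z_a}+\big(e^{z_{a_1}/\lambda}+e^{z_{a_2}/\lambda}\big)^\lambda\Big],$$
and draw the types of $a_1$ and $a_2$ as in Section 2.1. The law of the inclusive value of the nest does not depend on $\lambda\in(0,1]$, so (4) holds and $\lambda$ is not identified. The bound $|A|-1$ in Theorem 4 therefore cannot be lowered.

## 5 Extensions

### 5.1 Discounted models

Suppose that agents have a known discount factor $\beta<1$. A cohort starts from a known full-support distribution $q$ over states, independent of types, and the analyst observes its cross-section $\mu_t$ at every age $t$. Define
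$$T^\beta(a,x)=\beta T(a,x)+(1-\beta)q .$$
This kernel satisfies Accessibility whether or not $T$ does.

The function $V_F^\beta$ solves (3) for $T^\beta$, with $k=(1-\beta)\,q\cdot V^\beta_F$. The discounted frequency of an optimal policy is a subgradient of this value. Hence, for almost every $u$, $(1-\beta)\sum_t\beta^t\mu_t$ equals the cross-section $\mu(u;F,G)$ of the undiscounted model with kernel $T^\beta$. Theorems 1–4 thus apply with $T^\beta$ in place of $T$. So does Proposition 3, because preimages of null sets under $T\mapsto T^\beta$ are null.

This argument does not cover steady-state cross-sections of agents who discount.

### 5.2 Local variation in payoffs

Suppose that $F$ has full support, $w_F$ is real analytic, and $G$ has bounded support. This includes logit, nested logit and probit shocks.

The optimal transition matrix $\Pi$ is then irreducible. With $V(x_0)=0$, the Jacobian of (3) in $(V,k)$ is $I-\Pi$ with column $x_0$ replaced by $\mathbf 1$, which is invertible by Appendix A. The analytic implicit function theorem shows that $W_F$ is analytic, and hence so is $\mu(\cdot;F,G)$. Within this class of structures, observing $u$ in any non-empty open set is as informative as observing all $u$.

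## A Preliminaries

This section records the standard facts used in the proofs.

**Stochastic matrices.** Let $\Pi$ be a stochastic matrix on $X$. Let $c_x(\Pi)$ be the minor of $I-\Pi$ obtained by deleting row and column $x$, and let $Z(\Pi)=\sum_xc_x(\Pi)$. By the Markov chain tree theorem, $c(\Pi)=0$ if $\Pi$ has several recurrent classes. If it has one, then $Z(\Pi)>0$ and $c(\Pi)/Z(\Pi)$ is its stationary distribution.

The rows of $I-\Pi$ sum to zero, so its cofactors are constant along each row. Replacing any column of $I-\Pi$ by $\mathbf 1$ therefore gives a matrix with determinant $Z(\Pi)$.

If $\xi$ is balanced, both the rows and the columns of $\Lambda(\xi)$ sum to zero, so all its cofactors equal $\tau(\xi)$. If $\mu\in M$ has full support, then $\Lambda(\mu)$ is a positive diagonal matrix times $I-\Pi$ with $\Pi$ irreducible, so $\tau(\mu)>0$.

**Null payoffs.** A null payoff (1) satisfies $\mu\cdot n=k$ for all $\mu\in M$. If $n=0$, then $k=0$ and $V=\Pi V$ for an irreducible $\Pi$, so $V$ is constant. This gives the uniqueness claimed after (1).

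No coordinate $\mu(a,x)$ is constant on $M$: it is positive for a full-support policy and zero for a policy that never plays $a$. Hence no coordinate vanishes identically on $L$, and $L_*$ is dense in $L$.

**Lemma 2.** *Equation (3) has a solution, its constant $k=W_F(u)$ is unique, and $(1-\beta)V_F^\beta(u)(x)\to W_F(u)$ for every $x$ as $\beta\to1$.*

*Proof.* Let $V=V_F^\beta(u)$ and $c=\|u\|_\infty+w_F(0)$. By (2), $(1-\beta)\|V\|_\infty\le c$ and $V(x)\ge T(a,x)\cdot V-2c$ for all $a,x$. Hence $\bar V=V-\min V\ge0$ satisfies
$$T(y|a,x)\,\bar V(y)\le\bar V(x)+2c .$$
Starting from a minimizer of $V$ and using Accessibility, $\bar V$ is bounded uniformly in $\beta$. Moreover,
$$\bar V(x)+(1-\beta)\min V=w_F(u_x+\beta T_x\bar V),$$
so every limit point of $(\bar V,(1-\beta)\min V)$ solves (3). If $(V,k)$ and $(V',k')$ both solve (3), evaluating at a maximizer of $V-V'$ gives $k\le k'$. By symmetry $k=k'$. □

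Summing (3) along a history shows that no policy earns more than $W_F(u)$ on average, and that the policy attaining the maximum in $w_F$ earns exactly this amount. The average payoff of a stationary policy is affine in $u$, with slope equal to its state-action frequency. Hence $W_F$ is convex and 1-Lipschitz in the sup norm, and optimal frequencies are subgradients. They equal $\nabla W_F$ almost everywhere. Finally, (3) gives $W_F(u+n)=W_F(u)+k$ for $n$ as in (1), so $\mu_F$ is a function on $Q$.

**Lemma 3.** *Let $m$ be a bounded measurable function on $Q$ whose transform $\hat m$ is a smooth function on an open set $O\subseteq L$. Let $\alpha$ be a finite signed measure and $m_\alpha(u)=\int m(u+\eta)\,\mathrm d\alpha(\eta)$. Then $\widehat{m_\alpha}(\xi)=\hat m(\xi)\int e^{-i\xi\cdot\eta}\,\mathrm d\alpha(\eta)$ on $O$.*

*Proof.* Take a Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty(O)$. Then $m*\varphi$ has transform $\hat m\hat\varphi\in C_c^\infty(O)$, so it is a Schwartz function. Hence $m_\alpha*\varphi=(m*\varphi)_\alpha$ is integrable, with transform $\hat\varphi\,\hat m\int e^{-i\xi\cdot\eta}\mathrm d\alpha$. This transform also equals $\hat\varphi\,\widehat{m_\alpha}$, and $\hat\varphi$ is arbitrary. □

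**Lemma 4.** *Let $h$ be continuous on $\{s\in\mathbb C^A:\operatorname{Re}s\ge0\}$ and holomorphic in the interior. If $h$ vanishes on a non-empty open subset of $i\mathbb R^A$, then $h\equiv0$.*

*Proof.* The function vanishes on a product of imaginary intervals. With all other coordinates fixed in their closed half-planes, $h$ is holomorphic in $s_a$ for $\operatorname{Re}s_a>0$, as a locally uniform limit of holomorphic functions. By Schwarz reflection and the identity theorem, the intervals can be replaced by closed half-planes one at a time. □

## B Proofs

### B.1 Proof of Proposition 1

For $S\subseteq X$, consider the hybrid problem
$$V(y)=w^y(u_y+\eta_y+\beta T_yV)\quad\text{for all }y. \tag{7}$$
In states $y\in S$, $w^y=w_{\tilde F}$ and $\eta_y$ has distribution $\tilde\alpha$. In the other states, $w^y=w_F$ and $\eta_y$ has distribution $\alpha$. The joint distribution is the product. The system (7) is a contraction, and its solution is continuous in $\eta$. It suffices to show that the distribution of the solution is unchanged when one state $x$ is added to $S$.

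Fix $(\eta_y)_{y\ne x}$. For $v\in\mathbb R$, let $U(v)\in\mathbb R^X$ be the unique vector with $U(v)(x)=v$ that satisfies (7) at all $y\neq x$. The map $U$ depends neither on $\eta_x$ nor on $w^x$. For $y\ne x$,
$$|U(v)(y)-U(v')(y)|\le\beta\,\|U(v)-U(v')\|_\infty,$$
so $\|U(v)-U(v')\|_\infty=|v-v'|$. Each coordinate of
$$z(v)=u_x+\beta T_xU(v)-v\mathbf 1$$
therefore decreases at a rate of at least $1-\beta$, and $v\mapsto w^x(z(v)+\eta_x)$ is strictly decreasing.

The solution of (7) satisfies $V=U(V(x))$ and $w^x(z(V(x))+\eta_x)=0$. Hence
$$V(x)\le v\quad\Longleftrightarrow\quad w^x(z(v)+\eta_x)\le0 .$$
By (4), the set of $\eta_x$ satisfying the right-hand side has the same measure under $(w_F,\alpha)$ as under $(w_{\tilde F},\tilde\alpha)$. So $V(x)$ has the same distribution in both cases, and therefore so does $V=U(V(x))$. Integrating over $(\eta_y)_{y\neq x}$, by Fubini's theorem for finite signed measures, proves the claim for $V^\beta$. The claim for $W$ follows from Lemma 2 and dominated convergence, applied to bounded continuous test functions.

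For the last claim, take $h\in\mathbb R^{A\times X}$ and write
$$W_F(u+h+\eta)-W_F(u+\eta)=\int_{\mathbb R}\big[1\{W_F(u+\eta)\le t\}-1\{W_F(u+h+\eta)\le t\}\big]\mathrm dt .$$
The integral of the absolute value of the integrand is at most $\|h\|_\infty$. By Fubini's theorem, the integral of the left-hand side against $\alpha^X$ is unchanged when $(F,\alpha)$ is replaced by $(\tilde F,\tilde\alpha)$.

For almost every $u$, $W_F$ is differentiable at $u+\eta$ for $|\alpha|^X$-almost every $\eta$, and likewise for $(\tilde F,\tilde\alpha)$. Setting $h=re_{a,x}$, dividing by $r$ and letting $r\to0$ gives the result by dominated convergence. □

### B.2 Proof of Theorem 1

#### B.2.1 A bound for smooth shocks

Suppose first that $F$ is the convolution of a centered distribution with $N(0,\delta^2I)$. Let $f$ be its density and $w=w_F$. For non-empty $B\subseteq A$, write $\partial_B=\prod_{b\in B}\partial_b$. We have
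$$w(z)=\int_{\mathbb R}\big(1\{t\ge0\}-\Pr[z+\epsilon\le t\mathbf 1]\big)\mathrm dt.$$
Differentiating under the integral, which the Gaussian factor permits, gives
$$|\partial_Bw(z)|=\int_{\mathbb R}\int_{\{y_a\le t-z_a\ \forall a\notin B\}}f\big((t-z_b)_{b\in B},(y_a)_{a\notin B}\big)\,\mathrm dy\,\mathrm dt. \tag{8}$$

The function $\rho$ is of class $C^{|A|}$, and its derivatives of orders $1,\dots,|A|$ are integrable. By the chain rule, $\int|\partial_A\,\rho(-w(z))|\,\mathrm dz$ is at most the sum, over partitions $\{B_1,\dots,B_m\}$ of $A$, of
$$I=\int|\rho^{(m)}(-w(z))|\prod_{j=1}^m|\partial_{B_j}w(z)|\,\mathrm dz .$$
Insert (8) for each block, with variables $t_j$ and $y^j$, and substitute $y^j_b=t_j-z_b$ for $b\in B_j$. With $\epsilon^1,\dots,\epsilon^m$ independent draws from $F$, this gives
$$I=\mathrm E\int_{\mathbb R^m}|\rho^{(m)}(-w(z))|\ 1\{z_a+\epsilon^j(a)\le t_j\ \text{for all }a,j\}\,\mathrm dt,$$
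where now $z_b=t_j-\epsilon^j(b)$ for $b\in B_j$.

Let $r_j=\max_a\epsilon^j(a)-\min_a\epsilon^j(a)$, and let $l$ minimize $r_l$. For $j\neq l$, pick $a\in B_l$ and $b\in B_j$. The constraints imply
$$\epsilon^j(a)-\epsilon^l(a)\ \le\ t_j-t_l\ \le\ \epsilon^j(b)-\epsilon^l(b),$$
so $t_j-t_l$ lies in an interval of length at most $r_j+r_l\le2r_j$. With these differences held fixed, $w(z)$ equals $t_l$ plus a constant, by (2). The inner integral is thus at most $\|\rho^{(m)}\|_1\prod_{j\ne l}2r_j$. Summing over the possible values of $l$ and using independence,
$$I\le m\,\|\rho^{(m)}\|_1\,(2\,\mathrm E\,r_1)^{m-1}. \tag{9}$$

#### B.2.2 General shocks

Let $F_\delta=F*N(0,\delta^2I)$ and $p_\delta(y)=\rho(-w_{F_\delta}(-y))$. By (2), $p_\delta(y)=0$ whenever some $y_a\le0$. Hence $p_\delta$ is the distribution function of the signed measure $H_\delta$ on $[0,\infty)^A$ with density $\partial_Ap_\delta$. By (9), these measures are bounded in total variation for $\delta\le1$. Along a subsequence $\delta\to0$, they converge vaguely to a finite signed measure $H_F$ on $[0,\infty)^A$.

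For $\varphi\in C_c(\mathbb R^A)$, the function $\eta\mapsto\int_{\{y\ge\eta\}}\varphi(y)\,\mathrm dy$ is continuous and has compact support in $[0,\infty)^A$. Therefore
$$\int\varphi(y)\,p_\delta(y)\,\mathrm dy\to\int\varphi(y)\,H_F\{\eta\le y\}\,\mathrm dy .$$
Since $w_{F_\delta}\to w_F$ uniformly, (5) holds for almost every $y$. By continuity from above it holds for every $y$.

As $y_b\to\infty$ for all $b\neq a$, dominated convergence and the zero mean give $-w_F(-y)\to y_a$. So the $a$-th marginal of $H_F$ has distribution function $\rho$, and the total mass is one.

Finally, for every $z$,
$$P\{w_F(z+\eta)\le0\}=\rho(-w_F(z))=H_F\{\eta\le-z\}=H_F\{w_0(z+\eta)\le0\}.$$
Proposition 1 gives $\mu(\cdot;F,P^X)=\mu(\cdot;0,H_F^X)$ almost everywhere. This is the stated identity, since $W_0(u)=\max_{\mu\in M}\mu\cdot u$. □

### B.3 Proof of Lemma 1

Let $K=\{w_F\le0\}$. By (2),
$$\{z\le-w_F(0)\mathbf 1\}\subseteq K\subseteq\{z\le0\}.$$
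This gives holomorphy and the two bounds. By uniqueness of the Laplace transform, $\Phi_F$ determines $K$ up to a null set. It then determines $K$ itself, which is closed and convex with non-empty interior. In turn, $w_F(z)=\min\{t:z-t\mathbf 1\in K\}$.

Multiply (5) by $e^{-s\cdot y}$ and integrate over $y$, using $\rho(-w_F(-y))=\Pr[\zeta\mathbf 1-y\in K]$. Since $\mathrm E\,e^{-t\zeta}=(1+t)^{-|A|-1}$, this yields
$$\Phi_F(s)=\Big(1+\sum_as_a\Big)^{|A|+1}\int e^{-s\cdot\eta}\,\mathrm dH_F(\eta). \tag{10}$$
The right-hand side is continuous on $\{\operatorname{Re}s\ge0\}$. It equals one on each axis, because the marginals of $H_F$ are the law of $\zeta$. □

### B.4 Proof of Theorem 2

#### B.4.1 A partition of the payoff space

For a deterministic policy $\pi:X\to A$, let $T_\pi$ be its transition matrix and let
$$D_\pi=\{z\in\mathbb R^{A\times X}:\ z\le0,\ z(\pi(x),x)=0\text{ for all }x\}.$$
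Let $Q_\pi$ be the image of $D_\pi$ in $Q$.

The cones $Q_\pi$ cover $Q$. Indeed, if $(V,k)$ solves (3) with $F=0$ and $n$ is the null payoff (1), then $u-n\in D_\pi$ for some $\pi$.

Consider the linear map $(z,V,k)\mapsto z+n$, with $z\in\operatorname{Span}D_\pi$ and $V(x_0)=0$. It is block triangular. One diagonal block is an identity, and the other is $I-T_\pi$ with column $x_0$ replaced by $\mathbf 1$. Hence the projection of $D_\pi$ onto $Q_\pi$ has Jacobian $Z(T_\pi)$. In particular, $Q_\pi$ is a null set unless $T_\pi$ has a single recurrent class.

Call such policies *unichain*, and let $\mu_\pi$ be their stationary frequency. If $\pi$ is unichain and $z\in D_\pi$, then $\mu\cdot z\le0=\mu_\pi\cdot z$ for all $\mu\in M$. So $\mu_0=\mu_\pi$ almost everywhere on $Q_\pi$.

I now show that distinct unichain policies have cones with disjoint interiors. Suppose that $z$ and $z'$ lie in the relative interiors of $D_\pi$ and $D_{\pi'}$, and that $z-z'=n$ as in (1). Multiplying by $\mu_\pi$ gives $k\ge0$, and multiplying by $\mu_{\pi'}$ gives $k\le0$. Hence $k=0$ and $\mu_\pi\cdot z'=0$. Since $z'(a,x)<0$ for $a\neq\pi'(x)$, the two policies agree on the recurrent class of $\pi$. They therefore have the same stationary distribution $\sigma$ over states.

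Evaluating $n$ along the two policies gives $V\ge T_\pi V$ and $V\le T_{\pi'}V$. Iterating and taking Cesàro averages yields $V(x)\ge\sigma\cdot V$ and $V(x)\le\sigma\cdot V$ for all $x$. So $V$ is constant, $z=z'$ and $\pi=\pi'$.

#### B.4.2 The transform without shocks

Let $s=i\xi$ with $\xi\in L_*$. Away from the origin, the transform of the indicator of $(-\infty,0]$ at $t$ is $1/(it)$. For unichain $\pi$, the transform of the indicator of $Q_\pi$ on $L_*$ is therefore
$$Z(T_\pi)\prod_x\prod_{a\ne\pi(x)}\frac1{s(a,x)}=Z(T_\pi)\,\frac{\prod_ys(\pi(y),y)}{\prod_{b,y}s(b,y)} .$$
By Appendix A, $Z(T_\pi)\mu_\pi(a,x)=1\{\pi(x)=a\}\,c_x(T_\pi)$ for unichain $\pi$, and $c_x(T_\pi)=0$ for all other $\pi$. Summing over all policies gives
$$\hat\mu_0(\xi)(a,x)=\frac{s(a,x)}{\prod_{b,y}s(b,y)}\ \sum_{\pi:\ \pi(x)=a}c_x(T_\pi)\prod_{y\ne x}s(\pi(y),y).$$
By multilinearity of the determinant in its rows, the sum is the minor of $\Lambda(s)$ with row and column $x$ deleted. This is $\tau(s)$, so
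$$\hat\mu_0(\xi)=\frac{\tau(s)}{\prod_{b,y}s(b,y)}\ s\qquad\text{on }L_*. \tag{11}$$

#### B.4.3 The general case

Integrating the identity of Theorem 1 against $G$ gives, for almost every $u$,
$$\int\mu(u+\eta;F,G)\,\mathrm dP^X(\eta)=\mu(u;0,H_F^X*G). \tag{12}$$
Let $\omega(\xi)=\prod_x(1+i\sum_a\xi(a,x))^{-|A|-1}$. This function is smooth, has bounded derivatives, and never vanishes. Since $P^X$ has moments of all orders, the transform of the left-hand side of (12) is $\omega\,\hat\mu(\cdot;F,G)$. By (10),
$$\int e^{-i\xi\cdot\eta}\,\mathrm d(H_F^X*G)(\eta)=\omega(\xi)\,\Psi_{F,G}(\xi). \tag{13}$$
By (11) and Lemma 3, the transform of the right-hand side of (12) is $\omega\,\Psi_{F,G}\,\hat\mu_0$ on $L_*$. Dividing by $\omega$ completes the proof. □

### B.5 Proof of Proposition 2 and Corollary 1

Suppose that $\Psi_{F,G}=\Psi_{\tilde F,\tilde G}$ on $L$. By (13), $H_F^X*G$ and $H_{\tilde F}^X*\tilde G$ have the same image in $Q$. By (12), $\omega\,[\hat\mu(\cdot;F,G)-\hat\mu(\cdot;\tilde F,\tilde G)]=0$ as a distribution on all of $L$. Since $\omega$ has no zeros, the structures are observationally equivalent.

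Conversely, observational equivalence and Theorem 2 give $\Psi_{F,G}=\Psi_{\tilde F,\tilde G}$ on $L_*\cap\{\tau\ne0\}$. If the polynomial $\tau$ is not identically zero on $L$, this set is dense in $L$. Both functions are continuous, so they agree on $L$. This proves Proposition 2.

For Corollary 1, let $(F,G)$ and $(F,\tilde G)$ be observationally equivalent and let condition i) hold. Then the characteristic functions of $G$ and $\tilde G$ agree at $-\xi$ whenever $\prod_x\Phi_F(i\xi_x)\neq0$. Under logit shocks this holds for all $\xi\in L$.

For general $F$, the zero set of $\Phi_F$ in $i\mathbb R^A$ is closed, and it has empty interior by Lemma 4 and $\Phi_F(0)=1$. A vector orthogonal to $\{\xi_x:\xi\in L\}$ defines a null payoff supported on $x$. So under condition ii), each map $\xi\mapsto\xi_x$ is onto $\mathbb R^A$, and hence open. The product is then non-zero on a dense subset of $L$. By continuity the characteristic functions agree on $L$, that is, $G\simeq\tilde G$.

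If condition i) fails, Theorem 2 shows that $\hat\mu_F=0$ on $L_*$. Take a non-zero real even Schwartz function $\varphi$ on $Q$ with $\hat\varphi\in C_c^\infty(L_*)$. Then $\mu_F*\varphi=0$, and $\int\varphi=0$ because $0\notin L_*$. Adding a small multiple of $\varphi$ to a multivariate Cauchy density on $Q$ produces a different probability density with the same cross-sections. □

### B.6 Proof of Theorem 3

**Lemma 5.** *If $H$ is a finite signed measure on $\mathbb R^A$ with total mass one, there is a probability measure $\gamma$ such that $H*\gamma$ is a probability measure.*

*Proof.* Write $H=H'+H''$, where $H'$ is the restriction of $H$ to a ball so large that $|H''|(\mathbb R^A)\le1/4$. Then $H'(\mathbb R^A)\ge3/4$. For $t>0$, let $\varphi(y)=e^{-t\|y\|_1}$. Since
$$|\varphi(y-\eta)-\varphi(y)|\le(e^{t\|\eta\|_1}-1)\,\varphi(y),$$
we have $H'*\varphi\ge\varphi/2$ for small $t$. The function
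$$\psi=\varphi*\sum_{j\ge0}(2|H''|)^{*j}$$
is positive and integrable, and satisfies $\psi=\varphi+2|H''|*\psi$ and $H'*\psi\ge\psi/2$. Hence
$$H*\psi\ \ge\ \psi/2-|H''|*\psi\ =\ \varphi/2\ >0.$$
Normalizing $\psi$ gives $\gamma$. □

Take $\gamma$ and $\tilde\gamma$ as in Lemma 5 for $H_F$ and $H_{\tilde F}$, and define the probability measures
$$G=(P*H_{\tilde F}*\tilde\gamma*\gamma)^X,\qquad \tilde G=(P*H_F*\gamma*\tilde\gamma)^X.$$
They do not depend on $T$. By Theorem 1, both $\mu(\cdot;F,G)$ and $\mu(\cdot;\tilde F,\tilde G)$ are almost everywhere equal to $\mu\big(\cdot;0,(H_F*H_{\tilde F}*\gamma*\tilde\gamma)^X\big)$. □

### B.7 Proof of Theorem 4

Let $(F,G)$ and $(\tilde F,\tilde G)$ be observationally equivalent and satisfy (6). By Proposition 2, $\Psi_{F,G}=\Psi_{\tilde F,\tilde G}$ on $L$. All factors of these functions are continuous and equal one at the origin. Near the origins of $\mathbb R^A$ and $L$, respectively, we can thus use principal logarithms to define
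$$f(v)=\log\frac{\Phi_F(iv)}{\Phi_{\tilde F}(iv)},\qquad g(\xi)=\log\frac{\int e^{-i\xi\cdot\eta}\,\mathrm d\tilde G(\eta)}{\int e^{-i\xi\cdot\eta}\,\mathrm dG(\eta)} .$$
These functions are continuous, and
$$\sum_yf(\xi_y)=g(\xi)\quad\text{for all }\xi\in L\text{ near }0. \tag{14}$$
Derivatives below are taken in the sense of distributions.

*Step 1: Removing the types.* If $\nu\in L_C$, then $\nu\cdot\eta$ is constant under $G$ and constant under $\tilde G$. Hence the directional derivative $\partial_\nu g$ is constant.

*Step 2: Isolating one state.* Let $x$ be separated and let $y\ne x$. I claim that
$$\{\xi_x:\ \xi\in L,\ \xi_y=0\}=\mathbb R^A. \tag{15}$$
Suppose that $b\in\mathbb R^A$ is orthogonal to the left-hand side. The functional $\xi\mapsto b\cdot\xi_x$ on $L$ then vanishes on the kernel of $\xi\mapsto\xi_y$. So there is $b'\in\mathbb R^A$ with $b\cdot\xi_x+b'\cdot\xi_y=0$ on $L$. The payoff vector equal to $b$ in $x$, to $b'$ in $y$ and to zero elsewhere is therefore null. Separation forces $b=0$, which proves (15).

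Now take $\nu\in L_C$ and arbitrary vectors $v^y\in\mathbb R^A$ for $y\ne x$. By (15), there are contrasts $\kappa^y\in L$ with $\kappa^y_y=0$ and $\kappa^y_x=v^y$. Apply the operator $\partial_\nu\prod_{y\ne x}\partial_{\kappa^y}$ to (14). The product is non-empty, since a constant payoff is null and so a separated state requires $|X|\ge3$. The operator thus annihilates $g$, by Step 1. It also annihilates $f(\xi_y)$ for each $y\ne x$, because $\kappa^y_y=0$.

The map $\xi\mapsto\xi_x$ is onto, so $\xi_x$ can be completed to a linear coordinate system on $L$. It follows that
$$\Big(\prod_{y\ne x}\partial_{v^y}\Big)\partial_{\nu_x}f=0$$
on a ball around the origin of $\mathbb R^A$ that does not depend on $\nu$ or the $v^y$. Hence all derivatives of order $|X|-1$ of $\partial_{\nu_x}f$ vanish, and $\partial_{\nu_x}f$ is a polynomial on this ball. There are finitely many states, so by linearity $\partial_vf$ is a polynomial on a common ball for every $v\in E_C$.

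*Step 3: $f$ is a polynomial.* Choose a subspace $E\subseteq E_C$ of dimension $|A|-1$ and an action $a$ with $e_a\notin E$. By Lemma 1, $f(te_a)=0$. For small $t\in\mathbb R$ and $v\in E$,
$$f(te_a+v)=\int_0^1(\partial_vf)(te_a+rv)\,\mathrm dr .$$
This is the fundamental theorem of calculus, applied to mollifications of the continuous function $f$ and passed to the limit. The right-hand side is a polynomial in $(t,v)$, because $\partial_vf$ is a polynomial that depends linearly on $v$. So $f$ coincides near the origin with a polynomial, which I also denote by $f$.

*Step 4: The polynomial is zero.* Let $p(s)=f(-is)$. The function $\Phi_F-e^{p}\,\Phi_{\tilde F}$ vanishes on a neighborhood of the origin in $i\mathbb R^A$. By Lemmas 1 and 4,
$$\Phi_F(s)=e^{p(s)}\,\Phi_{\tilde F}(s)\quad\text{whenever }\operatorname{Re}s\ge0 .$$
For real $s>0$, both transforms are positive, so $\operatorname{Im}p(s)\in2\pi\mathbb Z$. By continuity and $p(0)=0$, $p$ is real on the positive orthant. The bounds in Lemma 1 then give
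$$|p(s)|\le\max\{w_F(0),w_{\tilde F}(0)\}\sum_as_a\quad\text{for all real }s>0 .$$
If $p$ had degree two or more, its leading homogeneous part would have to vanish on the positive orthant, which is impossible. So $p$ is affine. It vanishes on each coordinate axis by Lemma 1, hence $p=0$. Thus $\Phi_F=\Phi_{\tilde F}$, and $F\simeq\tilde F$ by Lemma 1.

*Step 5: Recovering the types.* The structures $(F,G)$ and $(F,\tilde G)$ are now observationally equivalent, and $T$ is regular. Corollary 1 gives $G\simeq\tilde G$. □

### B.8 Proof of Corollary 2

When all states are separated, every $\nu\in L_C$ has $\nu_x\in E_C$ for all $x$. Hence
$$(|A|-1)|X|-|C|\ \le\ \dim L_C\ \le\ |X|\dim E_C .$$
If $|C|<|X|$, this gives $\dim E_C>|A|-2$, which proves i).

If $|A|=2$ and $L_C\neq\{0\}$, then $\dim E_C\ge1$ and Theorem 4 applies. If $L_C=\{0\}$, every distribution of types has the same image in $Q$ as one supported on $\operatorname{Span}C$, and Theorem 3 applies. This proves ii).

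For iii), given two structures, let the columns of $C$ consist of bases for the directions of their two affine spaces. Both structures satisfy (6) and $|C|<|X|$, so i) applies. □

### B.9 Proof of Proposition 3

Almost every $T$ has positive entries. I use repeatedly that a polynomial in $T$ that is non-zero at one kernel is non-zero at almost every kernel.

*Separation.* Fix two states $x,y$, and let $z_1,\dots,z_m$ be the others, where $m\ge2$. Consider the linear map sending $(V,k)$, with $V(x_0)=0$, to the restriction of (1) to the states $z_j$. Take a kernel in which one action leads from every $z_j$ to $z_1$, while a second action leads from $z_1$ to $x$ and from $z_2$ to $y$.

If the restriction vanishes, the first action gives $k=0$ and $V(z_j)=V(z_1)$ for all $j$. The second gives $V(x)=V(z_1)$ and $V(y)=V(z_2)$. So the map is injective for this kernel. Injectivity means that some maximal minor is non-zero, so it holds for almost every $T$. Hence, for almost every $T$, each non-zero null payoff is non-zero in at least three states. All states are then separated, and condition ii) of Definition 1 holds.

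*Condition i).* Fix an action $a_0$, and let $T_{a_0}$ be the transition matrix of the policy that always plays it. Given the coordinates of $\xi$ for $a\ne a_0$, the condition $\xi\perp\mathcal N$ is a square linear system in $(\xi(a_0,x))_x$. Its determinant is $\pm Z(T_{a_0})$, by Appendix A. When this is non-zero, the coordinates for $a\neq a_0$ can be chosen freely, and the remaining ones are rational functions of $T$.

Let $T^0$ be the kernel in which $a_0$ always leads to $x_0$ and every other action leads to the uniform distribution. It satisfies Accessibility, $Z(T^0_{a_0})>0$, and $T^0(x_0|a_0,x_0)=1$. By the remark after Definition 1, it admits a contrast $\xi^0$ with $\tau(\xi^0)\ne0$. Hold the coordinates for $a\neq a_0$ fixed at those of $\xi^0$. The value of $\tau$ at the resulting contrast is a rational function of $T$ that is non-zero at $T^0$, and hence non-zero for almost every $T$.

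*The rank condition.* Fix a $T$ with positive entries and the properties above, and let $d=(|A|-1)|X|$. The coordinates of a contrast for $a\ne a_0$ form an arbitrary $(|A|-1)\times|X|$ matrix. Since $|X|\ge|A|-1$, this matrix has rank $|A|-1$ for almost every $\nu\in L$. If $L_C$ contains one such $\nu$, then $\dim E_C\ge|A|-1$.

Draw the columns of $C$ as independent standard Gaussian vectors. If $|C|=d-1$, then $L_C$ is almost surely a line, uniformly distributed in $L$, and so it almost surely contains such a $\nu$. If $|C|<d-1$, the same follows by appending independent columns, which can only shrink $L_C$. Theorem 4 then gives i). If $|C|\ge d$, then $L_C=\{0\}$ almost surely, and ii) follows from Theorem 3 as in Appendix B.8. □

### B.10 Proof of Proposition 4

Condition i) of Definition 1 holds because $T(x_1|r,x_1)=1$.

Let $n\ne0$ be a null payoff that vanishes outside a set $Y$ of two states. Shift $V$ in (1) by a constant so that $V(x_1)=k$. Then $n(r,x)=V(x)$, so $V$ vanishes outside $Y$.

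I first show that $k=0$. If $x_1\notin Y$, this is immediate. If $Y=\{x_1,y\}$, at most three of the states $x_2,\dots,x_N$ can move to $y$ under $nr$, one of them being $y$ itself, and none can move to $x_1$. Since $N\ge5$, some $x\notin Y$ has no successor in $Y$ under $nr$. Then $k=n(nr,x)=0$.

Let $x_m$ be the first state with $V(x_m)\ne0$, so that $m\ge2$. Suppose that $m\ge3$. Then $n(nr,x_{m-2})=-p_2V(x_m)\neq0$, so $Y=\{x_{m-2},x_m\}$ and $V$ is supported on $x_m$. But then $n(nr,x_{m-1})\ne0$, a contradiction. Hence $m=2$, and either $V(x_3)\ne0$ or $n(nr,x_1)=-p_1V(x_2)\ne0$.

It follows that $n$ is non-zero in exactly two states, both in $\{x_1,x_2,x_3\}$. So $T$ is regular, and $x_4,\dots,x_N$ are separated.

Finally, let $\nu$ be a contrast that vanishes in $x_4,\dots,x_N$. Balance at $x_5$ and then at $x_4$ gives $\nu(nr,x_3)=\nu(nr,x_2)=0$. Balance at $x_2$ and $x_3$, together with the zero sum, then determines all other coordinates from $\nu(nr,x_1)$. Such contrasts therefore form a space of dimension at most one. If $|C|\le N-2$, then $\dim L_C\ge2$, so some homogeneous contrast is non-zero in a separated state. Hence $\dim E_C\ge1=|A|-1$, and Theorem 4 applies. □
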